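# Which component carries the response? Minimax theory for the Kronecker sum model from a single data matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kronecker sum model splits a matrix of $n$ trials and $m$ time points into a temporally dependent component and a trial-wise dependent one. Park, Shedden and Zhou used it to ask whether a neural signal is tied to only one of the two. We determine how well this can be decided from one Gaussian matrix, when both covariance matrices, their traces and the regression vectors are unknown. The parameter of interest is the loading $\rho$ of the response on the trial-wise component; $\rho=0$ is the errors-in-variables model. For a regular limiting spectrum of the trial covariance, the minimax risk for $\rho$ is of order $n^{-1/2}+\min(1,n/m)^{\ell}$. The exponent $\ell$, when finite, is the least degree of the polynomial coefficients in a normalized quadratic equation for the $R$-transform of that spectrum. Every positive integer occurs, and $\ell=1$ characterizes the free Meixner laws. One closed-form estimator attains these rates without knowing the spectrum. A suitable spectral gap gives the parametric testing rate for $m\ge Cn$, and a sparse trial graph gives it for $m\ge C\log n$.

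## 1 Introduction

Experiments with many repeated trials often yield one matrix per subject, with dependence along both axes. Rudelson and Zhou (2017) model such a matrix $X\in\mathbb R^{n\times m}$ and a response $y\in\mathbb R^n$ by the errors-in-variables (EIV) regression

$$y=X_0\beta+\varepsilon,\qquad X=X_0+W. \tag{1}$$

In the Gaussian case the rows of $X_0$ are independent $N(0,A)$, the columns of $W$ are independent $N(0,B)$, and $\varepsilon\sim N(0,\sigma^2I)$. The three terms are independent, so $\mathrm{vec}(X)$ has the Kronecker sum covariance $A\otimes I+I\otimes B$.

Park, Shedden and Zhou (2017), PSZ below, estimate $A^{-1}$ and $B^{-1}$ when these are sparse and $\mathrm{tr}A$ is known. In their application the rows of $X$ are torque profiles of hawkmoth wing strokes, and $y$ records neural firing. Their main scientific question is whether $y$ is related to only one of $X_0$ and $W$. They address it by comparing the $R^2$ of an EIV fit with that of an ordinary regression. The lemma supporting this comparison keeps $m$ fixed and takes (1) to be true. It leaves open whether the question can be answered with controlled error, and from how much data.

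### 1.1 Models and methods

We let the response depend on both components:

$$y=X_0\beta+W\gamma+e+\varepsilon,\qquad \rho:=|\gamma|^2+\sigma_e^2. \tag{2}$$

Here $e\sim N(0,\sigma_e^2B)$ is the response's own trial-wise error, independent of the other terms. Model (1) is the case $\rho=0$. Ordinary regression on $X$ is the case $\gamma=\beta$, $e=0$, where $\rho=|\beta|^2$.

The average variance of $y$ explained by $W$ is at most $\rho\,\mathbb E\|X\|_F^2/(mn)$. A small $\rho$ therefore shows that little of the response is carried by $W$, whatever $\mathrm{tr}A$ may be.

With $\alpha=A\beta$ and $s=\beta^TA\beta+\sigma^2$, the matrix $Y=[X,y]$ satisfies

$$\mathrm{vec}(Y)\sim N(0,\ \mathsf A\otimes I+\mathsf J\otimes B),\qquad \mathsf A=\begin{pmatrix}A&\alpha\\ \alpha^T&s\end{pmatrix},\quad \mathsf J=\begin{pmatrix}I&\gamma\\ \gamma^T&\rho\end{pmatrix}. \tag{3}$$

The parameters are $\mathsf A\succ0$, $\mathsf J\succeq0$ and $B\succ0$, all unknown.

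For a compactly supported law $\mu$, let $G_\mu(z)=\int(z-x)^{-1}d\mu(x)$. Its $R$-transform $R_\mu(w)=\sum_{k\ge0}\kappa_{k+1}w^k$ is defined by $R_\mu(G_\mu(z))=z-1/G_\mu(z)$. The free cumulants $\kappa_k$ are polynomials in the moments, and $\kappa_2$ is the variance. For a symmetric matrix, these symbols refer to its empirical spectral law.

**Definition 1.** A triple of real polynomials $(P_0,P_1,P_2)$ is *admissible* if $P_1(0)=1$ and $P_2(0)=0$. The *order* $\ell(\mu)$ is the least $\ell$ for which an admissible triple of degrees at most $\ell$ satisfies

$$P_0+P_1R_\mu+P_2R_\mu^2=0. \tag{4}$$

If there is no such triple, $\ell(\mu)=\infty$. The law $\mu$ is *regular* if it has a density $(2\pi)^{-1}h(x)\sqrt{(x-a)(b-x)}$ on some $[a,b]\subset(0,\infty)$, with $h$ analytic and positive on $[a,b]$.

### 1.2 Contributions

Put $r_\ell=n^{-1/2}+\min(1,n/m)^\ell$. We obtain the following optimal rates for $\rho$. None requires replicates, a known trace, or sparsity of $A^{-1}$, $\beta$ or $\gamma$.

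| Trial covariance $B$ | Range of $m$ | Optimal rate | Theorem |
|---|---|---|---|
| Regular spectrum of order $\ell<\infty$ | all | $r_\ell$ (estimation) | 1, 2 |
| Spectrum of infinite order | $m\ge n^{1+\delta}$ | $n^{-1/2}$ (estimation) | 1, 2 |
| Only $\kappa_2(B)$ bounded below | all | $r_1$ (testing) | 3 |
| Zero of $G_B$ in a spectral gap | $m\ge Cn$ | $n^{-1/2}$ (testing) | 4 |
| Sparse, nontrivial $B^{-1}$ | $m\ge C\log n$ | $n^{-1/2}$ (testing) | 5 |

The first line is the main result. Its two bounds have a common source. A response driven by $X_0$ acquires apparent trial-wise dependence when $B$ is estimated from the same matrix. Equation (4) says when this effect can imitate a change in $\rho$.

Section 2 gives the estimators, Section 3 states the theorems, and Section 4 concludes. Proofs are in the Supplementary materials.

**Notation.** We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\tau=n^{-1}\mathrm{tr}$. For a power series $F$, $|F|_N$ is the Euclidean norm of its coefficients of orders $0,\dots,N$. Throughout,

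$$q=\frac nm,\qquad S=\frac{XX^T}{m},\qquad \Sigma=\mathbb ES=B+\frac{\mathrm{tr}A}{m}I,\qquad Q(z)=(zI-S)^{-1},\qquad g=\tau(Q).$$

The positive constants $c,C$ never depend on $n$ or $m$.

## 2 Estimating the trial-wise loading

Since $\mathrm{Cov}(y)=sI+\rho B$, it is natural to regress $yy^T$ on $S$. For $m\ge n$, the numerator of the slope is, to leading order,

$$\frac{y^TSy}{n}-\tau(S)\frac{|y|^2}{n}\ \simeq\ \rho\,\kappa_2(B)+q\,|\alpha+\tau(B)\gamma|^2 .$$

The second term persists when $\rho=0$. Higher moments carry further biases. The following change of variable arranges all of them into three unknown power series in $qw$.

**Algorithm 1: Obtain $\hat\rho$ with inputs $N\ge1$ and an upper bound $M$ for $\rho$.**

**(1)** Form the power series in $1/z$

$$w=g\,\{1+q(zg-1)\},\qquad \hat\Psi=\frac{zg-1}{w},\qquad \hat\Phi=\frac{y^TQy}{ng}.$$

Since $w=1/z+O(z^{-2})$, re-expand $\hat\Psi$ and $\hat\Phi$ in powers of $w$.

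**(2)** Over polynomials $p_0,p_1,p_2$ of degree at most $N$ with $p_2(0)=0$, minimize

$$n\,\Big|\hat\Phi(w)-\sum_{i=0}^2p_i(qw)\hat\Psi(w)^i\Big|_N^2+\sum_{i=0}^2|p_i|_N^2 . \tag{5}$$

**(3)** Return $\hat p_1(0)$, clipped to $[0,M]$.

This is a ridge regression with $3N+2$ unknowns. It uses only $\tau(S^k)$ and $y^TS^ky$ for $k\le N+1$.

**Algorithm 2: Obtain $\hat\rho_{\rm gap}$ and $\hat\gamma$.** Let $\hat z$ be the real zero of $g$ farthest from the spectrum of $S$. Return

$$\hat\rho_{\rm gap}=n^{-1}y^T(S-\hat zI)^{-1}y,\qquad \hat\gamma=n^{-1}X^T(S-\hat zI)^{-1}y .$$

Thus $\hat\gamma$ is a rescaled ridge estimator with a negative penalty.

**Algorithm 3: Obtain $\hat\rho_{\rm graph}$ and a test statistic with input $\eta>0$.** Fix a smooth odd function $\psi$ with $x\psi(x)\ge0$, $\psi(x)=0$ for $|x|\le2\eta$, and $\psi(x)=x$ for $|x|\ge3\eta$. Let $P=I-yy^T/|y|^2$ and $S^\perp=PSP$. Set $\hat B_{ij}=\psi(S^\perp_{ij})$ for $i\ne j$, and $\hat B_{ii}=0$. Return

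$$\hat\rho_{\rm graph}=\frac{y^T\hat By}{\mathrm{tr}(\hat BS^\perp)},\qquad \hat T=\frac{n\,y^T\hat By}{\sqrt2\,|y|^2\,\|\hat B\|_F}.$$

### 2.1 Related work

Loh and Wainwright (2012), Rudelson and Zhou (2017) and Qiu, Chen and Chen (2026) estimate coefficients within an EIV model that is assumed correct. Identification of $\rho$ is an instance of identification through heteroskedasticity (Rigobon, 2003), with the unknown eigenvectors of $B$ as the regimes. Hoff (2016) proved limits on detecting row dependence under a Kronecker product covariance. Proposition 1(b) is in the same spirit.

The regression that opens Section 2 is due to Haseman and Elston (1972). Gal, Sankararaman and Rosset (2026) study the bias of such moment estimators under misspecification. LD score regression (Bulik-Sullivan et al., 2015) separates column-driven from row-driven association, using reference column correlations and random effects. Janzing and Schölkopf (2018) and Rendsburg et al. (2022) estimate confounding strength from spectra, with independent rows and isotropic random coefficients. Dicker (2014) and Kong and Valiant (2018) use statistics like $y^TS^ky$ with independent rows. We know of no earlier minimax result for (3).

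The role of the order recalls the theorem of Reiersøl (1950), in which non-Gaussianity identifies an EIV slope. Wu and Nadakuditi (2019) use free cumulants to unmix several observed matrices.

We borrow several tools. Lemma 1 uses integration by parts and the Poincaré inequality as in Pastur and Shcherbina (2011). The thresholding in Algorithm 3 follows Bickel and Levina (2008). The main lower bound uses a theorem of Borot and Guionnet (2013).

## 3 Theoretical properties

We use the following assumptions.

**(A1)** The eigenvalues of $\mathsf A$ and $B$ lie in $[1/M,M]$, and $\rho\le M$.

**(A2)** For a law $\mu$ on $[1/M,M]$, we have $|\tau(B^k)-\int x^kd\mu|\le M^kn^{-1/2}$ for all $k\ge1$.

Let $\mathcal P(\mu)$ be the set of parameters satisfying both. Every $B$ in (A1) satisfies (A2) with its own spectral law, and the eigenvectors of $B$ are unrestricted.

**Proposition 1.** *(a) If $B$ is not a multiple of $I$, the law of $Y$ determines $\gamma$ and $\rho$. In the unrestricted model (3), it never determines $\mathrm{tr}A$.*

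*(b) Let $n>m$, and consider any test of the hypothesis $\rho=0$ in (3). For every $(\mathsf A,\mathsf J,B)$, its power at $(\mathsf A,\mathsf J,OBO^T)$, averaged over Haar orthogonal $O$, is at most its size.*

Part (a) shows that choosing $\mathrm{tr}A$ to maximize $R^2$, as PSZ suggest, cannot identify it without further restrictions. Part (b) applies in particular when the alternative is ordinary regression.

For $\ell\ge1$ define

$$\Delta_{\ell,N}(\mu)=\inf\big\{|P_0+P_1R_\mu+P_2R_\mu^2|_N:\ (P_0,P_1,P_2)\text{ admissible of degrees}<\ell\big\}.$$

For example, $\Delta_{1,1}(\mu)=\kappa_2(\mu)$.

**Theorem 1.** *There is $C=C(M,N)$ such that, for all $n$, $m$ and $\mu$, Algorithm 1 satisfies*

$$\sup_{\mathcal P(\mu)}\mathbb E|\hat\rho-\rho|\le C\min_{1\le\ell\le N}\frac{r_\ell}{\Delta_{\ell,N}(\mu)} .$$

**Theorem 2.** *(a) Let $\mu$ be regular with finite order $\ell$, and let $M\ge M_0(\mu)$. There are $c,C,n_0$, depending on $\mu$ and $M$, such that for all $n\ge n_0$ and $m\ge2$,*

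$$c\,r_\ell\le\inf_{\tilde\rho}\sup_{\mathcal P(\mu)}\mathbb E|\tilde\rho-\rho|\le C\,r_\ell .$$

*Algorithm 1 attains this rate for every sufficiently large fixed $N$, and the upper bound does not need regularity. If (4) holds in degree $\ell$ with $P_2=0$, the lower bound also holds on the submodel $e=0$.*

*(b) Let $\mu$ have infinite order and let $\delta>0$. For every sufficiently large fixed $N$, the risk of Algorithm 1 on $\mathcal P(\mu)$ is at most $Cn^{-1/2}$ whenever $m\ge n^{1+\delta}$.*

The rate $n^{-1/2}$ cannot be improved even when $B$ is known, for estimation or for testing (Section C.1).

**Remark 1.** Section F verifies the following.

- Order zero corresponds to point masses.
- Order one corresponds exactly to the free Meixner laws. These include the semicircle and Marchenko–Pastur laws.
- Every $\ell\ge1$ is the order of a regular law, with $P_2=0$. One example is the limiting spectrum of a sum of $\ell$ independent Wishart matrices with suitable distinct scales.
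- The limiting spectrum of an AR(1) covariance has infinite order. So does every finitely supported law with at least three atoms.

**Remark 2.** In case (a), uniformly consistent estimation is possible exactly when $m/n\to\infty$. The parametric rate is attainable exactly when $m\gtrsim n^{1+1/(2\ell)}$. The risk can grow with $n$ because a fixed spectrum allows the dependence to be spread over $n^2$ entries of size $n^{-1/2}$.

The next result concerns testing the EIV model when the spectrum is only known to be nondegenerate.

**Theorem 3.** *Consider the parameters satisfying (A1) and $\kappa_2(B)\ge1/2$, with $M$ and $n$ sufficiently large. Some test of $\rho=0$ against $\rho\ge Cr_1$ has sum of worst-case error probabilities at most $0.05$. For every test against $\rho\ge cr_1$, this sum is at least $1/2$.*

### 3.1 Using a spectral gap

**(A3)** There is a real $b_*$, at distance at least $4\eta$ from the spectrum of $B$, with $G_B(b_*)=0$.

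For example, (A3) holds when $B$ is block diagonal and repeats a fixed block that is not a multiple of the identity.

**Theorem 4.** *Assume (A1), (A3) and $m\ge C_0n$, with $C_0=C_0(M,\eta)$. Uniformly over these parameters and over deterministic unit vectors $u$,*

$$\hat\rho_{\rm gap}=\rho+\frac q{1-q}\,\sigma_e^2+O_P(n^{-1/2}),\qquad u^T(\hat\gamma-\gamma)=O_P(n^{-1/2}).$$

The centering of $\hat\rho_{\rm gap}$ lies in $[\rho,2\rho]$, so it tests $\rho=0$ at the optimal rate. The vector $\hat\gamma$ estimates the loading at each time point.

### 3.2 Using the trial graph

**(A4)** At least $\eta n$ pairs $i<j$ satisfy $|B_{ij}|\ge4\eta$.

**Theorem 5.** *Assume (A1), (A4) and $m\ge C_0\log n$, with $C_0=C_0(M,\eta)$. As $n\to\infty$, uniformly over these parameters,*

$$\hat\rho_{\rm graph}-\rho=O_P(n^{-1/2}+\rho/m).$$

*If $\rho=0$, then $\hat T\to N(0,1)$ in law. If $\sqrt n\rho\to\infty$, then $\hat T\to\infty$ in probability.*

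**Remark 3.** This covers bounded-degree trial graphs of the kind considered by PSZ. Let $\Omega=B^{-1}$ have at most $d$ nonzero entries per row, with $\sum_{i\ne j}\Omega_{ij}^2\ge\eta'n$. Block inversion gives

$$-\sum_{j\ne i}\Omega_{ij}B_{ij}=\Omega_{ii}B_{ii}-1=\frac{\Omega_{i,-i}B_{-i,-i}\Omega_{-i,i}}{\Omega_{ii}}\ge M^{-2}|\Omega_{-i,i}|^2 .$$

Sum over $i$ and apply Cauchy–Schwarz. The sum of $B_{ij}^2$ over the at most $dn$ pairs $i\ne j$ with $\Omega_{ij}\neq0$ is then at least $M^{-4}\eta'n$. Each term is at most $M^2$, so (A4) holds with $\eta=\eta(M,d,\eta')$.

## 4 Conclusion

One data matrix can reveal whether a response loads on the trial-wise component, although the split of variance between the components is not identified. Without structure on $B$, this requires more time points than trials, and the spectrum of $B$ determines how many more. The hawkmoth data have $m=500$ and $n$ between 298 and 928. At such sizes, Proposition 1 and Theorem 5 point to the trial graph as the source of a usable test.

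Our results assume normality and bounded eigenvalues. The lower bound in Theorem 2 is proved only for regular spectra. For spectra of infinite order, the rate when $m=n^{1+o(1)}$ remains open in general. We have not studied the estimators numerically.

# Supplementary materials

Section A states the main lemmas, Sections B–D prove the results of Section 3, and Section E proves the lemmas. Section F computes the orders in Remark 1.

We write TV for total variation distance. By Pinsker's inequality, two Gaussian laws with covariances $\Sigma_1,\Sigma_2\succeq cI$ and means $a_1,a_2$ satisfy

$$\mathrm{TV}\le C\big(|a_1-a_2|+\|\Sigma_1-\Sigma_2\|_F\big). \tag{6}$$

## A Main lemmas

### A.1 Lemmas for the upper bounds

Let $\Pi=\mathrm{diag}(I_m,0)$ and

$$g_k=\tau(QB^k),\qquad \mathsf L_k=g_k\mathsf A+g_{k+1}\mathsf J,\qquad \mathsf V_k=Y^TQB^kY/n .$$

Thus $g_0=g$. Let $\mathcal E=\{\|S-\Sigma\|\le C_1\sqrt q\}$, with $C_1=C_1(M)$ large. We write $F\approx F'$ if $\mathbb E[1_{\mathcal E}|F-F'|^2]\le C/n$. For power series, this is required of each fixed coefficient.

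**Lemma 1.** *Assume (A1), fix $\eta>0$ and $k\ge0$, and let $m\ge C_0(M,\eta)n$. Let $z\in\mathbb C$ be at distance at least $\eta$ from the spectrum of $\Sigma$. Then $\mathbb P(\mathcal E^c)\le2e^{-n}$, and on $\mathcal E$ we have $\|S-\Sigma\|\le\eta/4$ and $q\|\mathsf L_0\|\le1/2$. Uniformly in $z$ and in deterministic unit vectors $u,u'$,*

$$u^T\mathsf V_ku'\approx u^T(I-q\mathsf L_0\Pi)^{-1}\mathsf L_ku' .$$

Put $L=gA+g_1I$, $l=g\alpha+g_1\gamma$ and $h_j=m^{-1}\mathrm{tr}\{A^j(I-qL)^{-1}\}$. Averaging the first $m$ diagonal entries in Lemma 1 gives (7) below. The last column, for $k=0$, gives (8) and (9):

$$zg_k-\tau(B^k)\approx h_1g_k+h_0g_{k+1}, \tag{7}$$

$$u^TX^TQy/n\approx u^T(I-qL)^{-1}l, \tag{8}$$

$$y^TQy/n\approx sg+\rho g_1+q\,l^T(I-qL)^{-1}l . \tag{9}$$

**Lemma 2.** *Assume (A1) and $m\ge C_0n$. Let $T(x)=x\{(1+xR_A(x))I-xA\}^{-1}$. As power series in $w$,*

$$\hat\Psi\approx R_B(w)+R_A(qw),$$

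$$\hat\Phi\approx s+\rho R_B(w)+\{\alpha+R_B(w)\gamma\}^T\,T(qw)\,\{\alpha+R_B(w)\gamma\}.$$

### A.2 Lemmas for the lower bound

Let $\mu$ be regular and $G=G_\mu$. Take a thin open ellipse $\mathcal U\supset[a,b]$, with $h$ analytic and nonzero on its closure. Define

$$v_1=2G+h(z)\sqrt{(z-a)(z-b)},\qquad v_2=G(v_1-G)=\tfrac14\{v_1^2-h^2(z-a)(z-b)\},$$

where the square root behaves like $z$ at infinity. The jumps across $[a,b]$ cancel in $v_1$, so $v_1$ and $v_2$ are analytic in $\mathcal U$. On $(a,b)$ they are the sum and product of the boundary values $w_\pm=G(x\pm i0)$.

Fix a closed interval $\mathcal I\subset\mathcal U\cap(0,\infty)$ with $[a,b]$ in its interior, and a contour $\mathcal C\subset\mathcal U$ around $\mathcal I$. Let $V'=v_1$, with $V$ real on $\mathcal I$. Let $\mathbb H_n$ be the law on real symmetric matrices with density proportional to

$$\exp\{-\tfrac n2\,\mathrm{tr}V(H)\}\,1\{\mathrm{spec}(H)\subset\mathcal I\}.$$

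The function $V(x)-2\int\log|x-x'|\,d\mu(x')$ is constant on $[a,b]$. Elsewhere in $\mathcal I$ its derivative is $h(x)\sqrt{(x-a)(x-b)}$, so it is strictly larger there. Hence $\mu$ is the equilibrium measure, and the analytic, one-cut and off-critical hypotheses of Borot and Guionnet (2013) hold. Their large deviation bound for extreme eigenvalues and their expansion of the first two correlators give the following.

**Lemma 3 (Borot and Guionnet).** *Under $\mathbb H_n$, the spectrum lies in any fixed neighborhood of $[a,b]$ with probability tending to one. Also, $\mathbb E|\mathrm{tr}(z-H)^{-1}-nG(z)|^2\le C$, uniformly on compact subsets of $\mathbb C\setminus\mathcal I$.*

Let $\varphi$ be analytic on a fixed complex neighborhood of $\mathcal I$. Cauchy's formula then gives

$$\mathbb E\Big|\mathrm{tr}\,\varphi(H)-n\int\varphi\,d\mu\Big|^2\le C\sup|\varphi|^2 . \tag{10}$$

For small $t>0$, put

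$$f_t=(1-tv_1+t^2v_2)^{-1},\qquad \varphi_{i,t}(x)=(x-t)^if_t(x)-x^i\quad(i=0,1,2).$$

**Lemma 4.** *Fix $k$. Let $B\sim\mathbb H_n$ and $\xi_1,\dots,\xi_k\sim N(0,I_n)$ be independent. For $0<t_j\le t\le t_0$, put $H=B+n^{-1}\sum_jt_j\xi_j\xi_j^T$. Consider also the law under which $H\sim\mathbb H_n$ and, given $H$, the $\xi_j$ are independent $N(0,f_{t_j}(H))$. The two laws of $(H,\xi_1,\dots,\xi_k)$ are within $C\sqrt t+o(1)$ in TV, uniformly in the $t_j$.*

**Lemma 5.** *Suppose (4) holds with an admissible triple of degrees at most $\ell$. Let $t_j=j\theta$ with $\theta>0$ small. There are real numbers $\nu_{ij}=O(\theta^{-\ell})$ such that*

$$x+P_0(0)=\sum_{j=1}^\ell\sum_{i=0}^2\nu_{ij}\,\varphi_{i,t_j}(x),\qquad x\in\mathcal I .$$

*If $P_2=0$, then every $\nu_{2j}=0$.*

## B Proofs of Proposition 1 and Theorem 1

### B.1 Proof of Proposition 1

(a) The traceless part of $\mathrm{Cov}(Y_j,Y_k)$ is $\mathsf J_{jk}\{B-\tau(B)I\}$. Since $\mathsf J_{11}=1$, this determines $\mathsf J$. Replacing $(\mathsf A,B)$ by $(\mathsf A+t\mathsf J,B-tI)$ for small $t$ leaves (3) unchanged and changes $\mathrm{tr}A$.

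(b) At $F\in\mathbb R^{n\times(m+1)}$, the averaged law has characteristic function

$$\mathbb E\exp\{-\tfrac12\mathrm{tr}(F\mathsf AF^T)-\tfrac12\mathrm{tr}(OBO^TF\mathsf JF^T)\}.$$

The matrix $F\mathsf JF^T$ is orthogonally similar to $\mathrm{diag}(\mathsf J^{1/2}F^TF\mathsf J^{1/2},0)$. By Haar invariance, the second trace may be replaced by $\mathrm{tr}(F\mathsf J^{1/2}B_O\mathsf J^{1/2}F^T)$, where $B_O$ is the leading block of $OBO^T$ of size $m+1$.

The averaged law is therefore a mixture of laws with independent rows of covariance $\mathsf A'=\mathsf A+\mathsf J^{1/2}B_O\mathsf J^{1/2}$. Each of these is the null law with parameters $(\mathsf A'-t\Pi,\Pi,tI)$, for small $t>0$. ∎

### B.2 Proof of Theorem 1

Since $|\hat\rho-\rho|\le M$ and $\Delta_{\ell,N}\le C$, we may assume $m\ge C_0n$ and work on $\mathcal E$. Let $p_i^*$ be the truncations at degree $N$ of the series

$$p_2^*=\gamma^TT\gamma,\qquad p_1^*=\rho+2\gamma^TT(\alpha-R_A\gamma),$$

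$$p_0^*=s-\rho R_A+(\alpha-R_A\gamma)^TT(\alpha-R_A\gamma).$$

Their coefficients are bounded, $p_1^*(0)=\rho$, and $p_2^*(0)=0$. By Lemma 2 and (A2),

$$e_1:=\Big|\hat\Phi-\sum_ip_i^*(qw)\hat\Psi^i\Big|_N\approx0,\qquad e_2:=|\hat\Psi-R_\mu(w)-R_A(qw)|_N\approx0 .$$

Let $d_i=\hat p_i-p_i^*$ and $|d|=\sum_i|d_i|_N$. Comparing the values of (5) at $\hat p$ and $p^*$ gives

$$|d|\le C(1+\sqrt n\,e_1),\qquad \Big|\sum_id_i(qw)\hat\Psi^i\Big|_N\le2e_1+Cn^{-1/2}.$$

Replace $\hat\Psi$ by $R_\mu(w)+R_A(qw)$ in the last sum, at cost $C|d|e_2$. It becomes $\sum_i\tilde d_i(qw)R_\mu^i$, where

$$\tilde d_2=d_2,\qquad \tilde d_1=d_1+2R_Ad_2,\qquad \tilde d_0=d_0+R_Ad_1+R_A^2d_2 .$$

Now drop the terms of degree at least $\ell$ from each $\tilde d_i$, at cost $C|d|q^\ell$. Since $\tilde d_2(0)=0$ and $\tilde d_1(0)=d_1(0)$, the remaining triple is $d_1(0)$ times an admissible one, unless $d_1(0)=0$. In either case

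$$|d_1(0)|\,\Delta_{\ell,N}(\mu)\le2e_1+Cn^{-1/2}+C|d|(e_2+q^\ell).$$

Take expectations, using Cauchy–Schwarz and $|\hat\rho-\rho|\le|d_1(0)|$. ∎

## C Proofs of Theorems 2 and 3

### C.1 Upper bounds and the parametric lower bound

Let $1\le\ell\le\ell(\mu)$ be finite. The series $P_0+P_1R_\mu+P_2R_\mu^2$, over admissible triples of degrees below $\ell$, form a finite-dimensional affine space that excludes zero. Truncation at order $N$ is injective on its linear span for large $N$. Hence $\Delta_{\ell,N}(\mu)>0$ for large $N$.

Theorem 1 now gives the upper bounds in Theorem 2, taking $\ell\ge1/(2\delta)$ in part (b). With $\ell=N=1$ and Markov's inequality, it gives the upper bound in Theorem 3.

Next fix $B$ and $\mathsf A=I$. By (6), the parameters $\gamma=0$, $\rho\in\{0,c/\sqrt n\}$ give laws within $1/2$ in TV. So do the parameters with $e=0$, $\gamma=(\gamma_1,0,\dots,0)$ and $\gamma_1\in\{1/2,\,1/2+c/\sqrt n\}$. This proves every lower bound of order $n^{-1/2}$.

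In the rest of this section, $\theta=\theta_0\min(1,n/m)$ for a small constant $\theta_0$. Note that $\theta m/n\le\theta_0$ and $\theta\sqrt{m/n}\le\theta_0$.

### C.2 The lower bound in Theorem 2

Put $t_j=j\theta$ and $\lambda=c_1\theta^\ell$, with $c_1$ small. By Section C.1 we may assume $\lambda\ge n^{-1/2}$.

*Step 1: a family of priors.* Fix $3\times3$ matrices $\frac12I\preceq\Gamma_j\preceq2I$ for $j\le\ell$. Fix also a symmetric $2\times2$ matrix $A_\circ$ with $\|A_\circ-KI\|\le1$, and put

$$J=\begin{pmatrix}1&\gamma_1\\ \gamma_1&\rho\end{pmatrix},\qquad E(x)=\begin{pmatrix}1&0&0\\0&1&x\end{pmatrix},$$

$$D(x)=A_\circ+xJ-\sum_jE(x)\Gamma_jE(x)^T ,$$

where $\gamma_1^2\le\rho\le1$. Choose the constant $K$ so large that $D(x)\succeq I$ on $\mathcal I$ for all such choices.

The random parameters are $B\sim\mathbb H_n$ and independent standard Gaussian matrices $Z_j\in\mathbb R^{3\times(m-1)}$. To generate the data, draw independent standard Gaussian matrices $\Xi_j\in\mathbb R^{n\times3}$. Write $\Xi_j\Gamma_j^{1/2}=[u_{j1},u_{j2},u_{j3}]$ and set

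$$\begin{pmatrix}X_1\\y\end{pmatrix}=\sum_j\begin{pmatrix}u_{j1}\\u_{j2}+Bu_{j3}\end{pmatrix}+N(0,D(B)),\qquad X_{-1}=X'+\sum_j\sqrt{t_j/n}\;\Xi_jZ_j . \tag{11}$$

Here $X_1$ is the first column of $X$ and $X_{-1}$ holds the others. The columns of $X'$ are independent $N(0,I+B)$. Given $B$, the two noise terms are independent of each other and of everything else.

Given $(B,Z_1,\dots,Z_\ell)$, the covariance of $Y$ has the form (3). Its loading vector is $\gamma=(\gamma_1,\gamma')$, with

$$\gamma'=\sum_j\sqrt{t_j/n}\;Z_j^T\Gamma_j^{1/2}(0,0,1)^T .$$

With $X_1$ and $y$ ordered first, $\mathsf A$ differs from $\mathrm{diag}(A_\circ,I)$ by at most $C(\omega+\omega^2)$ in norm, where $\omega^2=\theta\sum_j\|Z_j\|_F^2/n$. Also $|\gamma'|\le C\omega$ and $\mathbb E\omega^2\le C\theta_0$.

So with probability at least $1-C\theta_0$, assumption (A1) holds for large $M$ and $|\gamma'|^2\le1/2$. By Lemma 3 and Cauchy's formula on $\mathcal C$, assumption (A2) holds with probability tending to one.

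*Step 2: the law of the data.* Let $H=B+n^{-1}\sum_jt_j\Xi_j\Xi_j^T$. Condition on $B$ and the $\Xi_j$, and integrate out the $Z_j$. The columns of $X_{-1}$ are then independent $N(0,I+H)$, and independent of $(X_1,y)$. Thus the data arise from $(H,X_1,y)$ through a Markov kernel that does not depend on $(A_\circ,J,\Gamma_j)$.

We have $\mathbb E\|H-B\|_F\le C\theta$. Moreover, the matrix

$$(H-t_jI-B)\Xi_j=\sum_kt_k\Xi_k\big(\Xi_k^T\Xi_j/n-1_{\{j=k\}}I_3\big)$$

has expected Frobenius norm at most $C\theta$. The spectrum of $H$ lies in $\mathcal I$ with probability tending to one. By (6), we may therefore replace $D(B)$ by $D(H)$ and $Bu_{j3}$ by $(H-t_jI)u_{j3}$ in (11), at a TV cost of $C\theta+o(1)$.

Now apply Lemma 4 to the $3\ell$ columns of the $\Xi_j$. Up to $C\sqrt\theta+o(1)$ in TV, we have $H\sim\mathbb H_n$, and $(X_1,y)$ given $H$ is $N(0,\Lambda(H))$, where

$$\Lambda(x)=D(x)+\sum_jf_{t_j}(x)\,E(x-t_j)\Gamma_jE(x-t_j)^T .$$

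The $(1,1)$, $(1,2)$ and $(2,2)$ entries of $\Lambda(x)-A_\circ-xJ$ are, respectively,

$$\sum_j\Gamma_{j,11}\varphi_{0,t_j},\qquad \sum_j(\Gamma_{j,12}\varphi_{0,t_j}+\Gamma_{j,13}\varphi_{1,t_j}),$$

$$\sum_j(\Gamma_{j,22}\varphi_{0,t_j}+2\Gamma_{j,23}\varphi_{1,t_j}+\Gamma_{j,33}\varphi_{2,t_j}).$$

*Step 3: two priors with the same $\Lambda$.* Suppose

$$J^{(1)}-J^{(0)}=\begin{pmatrix}0&d_1\\d_1&d_2\end{pmatrix},\qquad |d_1|,|d_2|\le2\lambda,$$

where $d_1=0$ or $P_2=0$. For the first prior take $J^{(1)}$, $A_\circ=KI$ and $\Gamma_j=I$. For the second take $J^{(0)}$, $A_\circ=KI-P_0(0)(J^{(1)}-J^{(0)})$ and

$$\Gamma_j=I+\begin{pmatrix}0&d_1\nu_{0j}&d_1\nu_{1j}\\ d_1\nu_{0j}&d_2\nu_{0j}&d_2\nu_{1j}/2\\ d_1\nu_{1j}&d_2\nu_{1j}/2&d_2\nu_{2j}\end{pmatrix}.$$

These choices meet the requirements of Step 1 when $c_1$ is small. By Lemma 5 they give the same $\Lambda$ on $\mathcal I$. The two laws of the data are therefore within $C\sqrt{\theta_0}+o(1)$ in TV.

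For the full model, take $\gamma_1=0$ and $\rho\in\{1/2,\,1/2+\lambda\}$. Condition each prior on the event in Step 1, on which $\mathsf J\succeq0$ and the parameters lie in $\mathcal P(\mu)$. For small $\theta_0$ and large $n$, the TV distance stays below $1/2$. Le Cam's method gives risk at least $c\lambda$.

For the submodel $e=0$, suppose $P_2=0$. Take $\gamma_1\in\{1/2,\,1/2+\lambda\}$ and $\rho=\gamma_1^2+\mathbb E|\gamma'|^2$. The law of $\gamma'$ is the same under both priors, since $\Gamma_{j,33}=1$. The standard deviation of $|\gamma'|^2$ is at most $C\theta\sqrt m/n\le C\theta_0n^{-1/2}$.

Given the parameters, now change $\rho$ to $\gamma_1^2+|\gamma'|^2$, which makes $e=0$. By (6), this costs $C\theta_0$ in TV. With probability at least $1-C\theta_0$, it moves $\rho$ by less than $\lambda/4$. Conditioning on this event as well gives risk at least $c\lambda$. ∎

### C.3 The lower bound in Theorem 3

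Let $k=\lceil n/\theta^2\rceil$ and $t=\sqrt{n/k}$, so $t\asymp\theta$. Let $\Xi\in\mathbb R^{n\times k}$ be standard Gaussian with first column $\xi$, and put

$$H=4I+(\Xi\Xi^T/k-I)/t .$$

By standard Wishart bounds, the spectrum of $H$ lies in $[1,7]$ with probability tending to one, and $\kappa_2(H)\to1$ in probability.

Under the alternative, take $B=H$, $A=I$, $\alpha=\gamma=0$, $\rho=t$ and $s=1-4t$. Then $y$ given $\Xi$ is $N(0,\Xi\Xi^T/k)$.

Under the null, take $B=H-t\xi\xi^T/n$, which is independent of $\xi$. Draw independent parameters $\zeta\sim N(0,I_m)$ and $s\sim\chi_k^2/k$. With $Z$ standard Gaussian, set

$$X_0=Z+\sqrt{t/n}\,\xi\zeta^T,\qquad y=\sqrt s\,\xi .$$

The rows of $[X_0,y]$ are independent given the parameters, so $\rho=0$. Both priors lie in the stated class with probability at least $1-C\theta_0-o(1)$.

Let $\zeta'\sim N(0,I_k)$ be independent of $\Xi$. By rotation invariance, $(\Xi\Xi^T,\sqrt s\,\xi)$ has the law of $(\Xi\Xi^T,\Xi\zeta'/\sqrt k)$. So $(H,y)$ has the same law under both priors. Under both, the columns of $X$ given $(H,y)$ are independent $N(0,I+H)$, apart from the negligible event that $B$ is not positive definite.

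After conditioning the priors on the class, the two laws of the data are within $C\theta_0+o(1)\le1/2$ in TV. Together with Section C.1, this proves the claim. ∎

## D Proofs of Theorems 4 and 5

### D.1 Proof of Theorem 4

Work on $\mathcal E$ and let $z_*=b_*+\mathrm{tr}A/m$. Then $|g(z_*)|\le C\sqrt q$, and $g'\le-c$ on $[z_*-\eta,z_*+\eta]$. For large $C_0$, the function $g$ therefore has a zero within $\eta/2$ of $z_*$. It follows that $\hat z$ is at distance at least $3\eta$ from the spectrum of $S$, and at least $2\eta$ from that of $\Sigma$. Also $|\hat z|\le\|S\|\le C$.

The errors in (7)–(9) are analytic in $z$. By the mean value property, each squared error at $\hat z$ is at most $C$ times its integral over the deterministic set $\{|z|\le C,\ \mathrm{dist}(z,\mathrm{spec}\,\Sigma)\ge\eta\}$. Hence (7)–(9) hold at $\hat z$.

At that point $g=0$, so $L=g_1I$ and $l=g_1\gamma$. Equation (7) with $k=0$ reads $g_1/(1-qg_1)\approx-1$, which gives $g_1\approx-1/(1-q)$. Equation (8) then gives $u^T\hat\gamma\approx u^T\gamma$. Equation (9) gives

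$$\hat\rho_{\rm gap}\approx\frac{\rho-q|\gamma|^2}{1-q}=\rho+\frac{q\,\sigma_e^2}{1-q}.\qquad∎$$

### D.2 Proof of Theorem 5

Let $\xi=B(sI+\rho B)^{-1}y$ and $\delta=\gamma-\rho\alpha/s$, so that $|\delta|^2\le C\rho$. Gaussian conditioning gives

$$X=\tilde X+y\alpha^T/s+\xi\delta^T .$$

Here $\tilde X$ is centered Gaussian, independent of $y$, and its covariance operator has norm at most $2M$. Write $\tilde x_i$ for its rows and $\tilde S=\tilde X\tilde X^T/m$. Then $\|\mathbb E\tilde S-\Sigma\|\le C/m$.

With $\xi'=P\xi$ and $\zeta=\tilde X^Ty/|y|^2$, row $i$ of $PX$ is $\tilde x_i+\xi_i'\delta-y_i\zeta$. Hence $S^\perp=\tilde S+U+U'$, where

$$mU_{ij}=\xi_i'\,\delta^T\tilde x_j+\xi_j'\,\delta^T\tilde x_i,$$

$$mU'_{ij}=(\xi_i'\delta-y_i\zeta)^T(\xi_j'\delta-y_j\zeta)-y_i\zeta^T\tilde x_j-y_j\zeta^T\tilde x_i .$$

Note that $|\xi_i'|\le|\xi_i|+C|y_i|$. Given $y$, the vector $\zeta$ has covariance at most $CI/|y|^2$. The Gaussian quadratic form $\zeta^T\tilde x_j/m$ has conditional mean $((\mathbb E\tilde S)y)_j/|y|^2$ and conditional variance at most $C/(m|y|^2)$. Therefore, for each fixed $p$ and large $n$,

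$$\|U_{ij}\|_{L^p}\le\frac{C\sqrt\rho}{m},\qquad \|U_{ij}'\|_{L^p}\le C\Big(\frac1n+\frac1{\sqrt{mn}}+\frac\rho m\Big). \tag{12}$$

By Bernstein's inequality and Gaussian tail bounds, with probability tending to one,

$$\max_{i,j}|\tilde S_{ij}-\Sigma_{ij}|\le C\sqrt{\frac{\log n}m},\qquad \max_i\frac{|\xi_i'\delta-y_i\zeta|^2}{m}\le C\log n\,\Big(\frac1m+\frac1n\Big).$$

For large $C_0$, every entry of $\tilde S$ and $S^\perp$ is then within $\eta$ of that of $\Sigma$. On this event $\hat B$ is supported on $\mathcal G=\{(i,j):i\ne j,\ |B_{ij}|>\eta\}$, a deterministic graph of degree at most $M^2/\eta^2$.

Let $\tilde B_{ij}=\psi(\tilde S_{ij})1_{\mathcal G}(i,j)$, which is independent of $y$. On the same event $\|\tilde B\|\le C$. By (A4), the quantities $\|\tilde B\|_F^2$, $\mathrm{tr}(\tilde BB)$ and $\mathrm{tr}(\hat BS^\perp)$ are all of order $n$.

Taylor's formula and (12) give

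$$y^T\hat By=y^T\tilde By+\sum_{\mathcal G}y_iy_j\psi'(\tilde S_{ij})U_{ij}+O_P\big(1+\sqrt{n/m}+n\rho/m\big).$$

Given $y$, the middle sum is odd in $\tilde X$, so it has mean zero. Since $\mathcal G$ has bounded degree, its gradient with respect to each row has expected squared norm at most $C\rho/m^2$. By the Poincaré inequality, the sum is $O_P(\sqrt{n\rho}/m)$. Thus

$$y^T\hat By=y^T\tilde By+o_P(\sqrt n)+O_P(n\rho/m). \tag{13}$$

Given $\tilde X$, the form $y^T\tilde By$ has mean $\rho\,\mathrm{tr}(\tilde BB)$ and variance at most $C\|\tilde B\|_F^2$.

For the denominator, (12) gives

$$\mathrm{tr}(\hat BS^\perp)-\mathrm{tr}(\tilde BB)=\sum_{\mathcal G}\psi(\tilde S_{ij})(\tilde S_{ij}-B_{ij})+O_P(1+n/m).$$

Each summand has mean $O(1/m)$, and the Poincaré inequality bounds the variance of the sum by $Cn/m$. So the difference is $O_P(1+n/m)$. Together with (13), this proves the estimation bound and the statement on power.

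If $\rho=0$, then $y\sim N(0,sI)$ and $\|\tilde B\|/\|\tilde B\|_F\to0$. Lyapunov's theorem, applied given $\tilde X$, shows that $y^T\tilde By/(\sqrt2\,s\|\tilde B\|_F)\to N(0,1)$. Finally, $|y|^2/(ns)\to1$, and $\|\hat B-\tilde B\|_F=o_P(\sqrt n)$ by (12). With (13), this gives the limit of $\hat T$. ∎

## E Proof of lemmas

### E.1 Proof of Lemma 1

For a unit vector $x$, we have $X^Tx\sim N(0,A+(x^TBx)I)$. Bernstein's inequality for $x^TSx$ and a $1/4$-net of the sphere give $\mathbb P(\mathcal E^c)\le2e^{-n}$. The two bounds on $\mathcal E$ follow for large $C_0$.

Let $\chi$ be a Lipschitz function of $\|S-\Sigma\|$ with values in $[0,1]$, equal to one below $\eta/4$ and to zero above $\eta/2$. Write $\bar F=\mathbb E[\chi F]$. On the support of $\chi$, we have $\|Q\|\le2/\eta$ and $\|X\|\le C\sqrt m$. So along any direction $dY$ of unit Frobenius norm, the derivatives of $S$, $Q$ and $\chi$ have norm $O(m^{-1/2})$.

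It follows that $\chi g_k$ has gradient $O(m^{-1/2})$. The gradient of $\chi u^T\mathsf V_ku'$ is at most

$$C\,\frac{|Yu|+|Yu'|}{n}+C\,\frac{|Yu|\,|Yu'|}{n\sqrt m}.$$

Since $\mathbb E|Yu|^4\le Cn^2$, the Gaussian Poincaré inequality shows that both variables have variance $O(1/n)$.

Now write $u^T\bar{\mathsf V}_ku'=\sum_i\mathbb E[(Yu)_i\,(\chi QB^kYu'/n)_i]$ and integrate by parts. By (3), the $i$th term is differentiated along $dY=F_iv^T$, summed over $(F,v)=(I,\mathsf Au)$ and $(B,\mathsf Ju)$. Here $F_i$ is the $i$th column of $F$.

Use $dQ=Q\,dS\,Q$ and sum over $i$. Each pair $(F,v)$ contributes the expectation of $\chi$ times

$$\tau(QB^kF)\,v^Tu'+q\,\tau(QF)\,v^T\Pi\mathsf V_ku'+\frac{(Y\Pi v)^TQFQB^kYu'}{mn},$$

plus $O(m^{-1/2})$ from the derivative of $\chi$. The third term contributes $O(1/m)$. In the second, the variance bound lets us replace $\tau(QF)$ by $\bar g_0$ or $\bar g_1$, at cost $O(n^{-1/2})$. Since $u$ and $u'$ are arbitrary,

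$$\|\bar{\mathsf V}_k-\bar{\mathsf L}_k-q\bar{\mathsf L}_0\Pi\bar{\mathsf V}_k\|\le Cn^{-1/2}.$$

For large $C_0$ we have $q\|\bar{\mathsf L}_0\|\le1/2$, so we can solve for $\bar{\mathsf V}_k$. The variance bounds then let us remove the bars on $\mathcal E$. ∎

### E.2 Proof of Lemma 2

By Cauchy's formula on $|z|=2M+2$, relations (7) and (9) hold coefficientwise in $1/z$. On $\mathcal E$, all series below have bounded coefficients, except $y^TQy/n$. That series enters linearly and may be replaced at once by the right side of (9). So $\approx$ is preserved by products, compositions, and division by or inversion of a series with leading coefficient one.

Let $r=g_1/g$. We have $1+q(h_1g+h_0g_1)=h_0$ exactly. Hence (7) with $k=0$ gives

$$w\approx gh_0,\qquad \hat\Psi\approx r+h_1/h_0 .$$

The series $\tau\{B^k(z-h_1-h_0B)^{-1}\}$ satisfy (7) with equality. That recursion determines the coefficient of $z^{-j-1}$ in $g_k$ from lower coefficients of $g_k$ and $g_{k+1}$. By induction on $j$, these series are $\approx g_k$. With $\omega=(z-h_1)/h_0$, we obtain $gh_0\approx G_B(\omega)$ and $g_1h_0\approx\omega G_B(\omega)-1$. Therefore $r\approx R_B(w)$.

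Next put $\omega'=(1-qg_1)/(qg)$. Then $qg(I-qL)^{-1}=(\omega'I-A)^{-1}$ exactly. Taking traces gives $qgh_0=G_A(\omega')$ and $qgh_1=\omega'G_A(\omega')-1$. By the definition of $R_A$,

$$h_1/h_0=R_A(qgh_0),\qquad qg(I-qL)^{-1}=T(qgh_0).$$

The first identity gives the formula for $\hat\Psi$. The second, inserted in (9) with $l=g(\alpha+r\gamma)$, gives the formula for $\hat\Phi$. ∎

### E.3 Proof of Lemma 4

First let $k=1$ and $t=t_1$. Call the two laws $\mathbb P$ and $\mathbb Q$, in the order stated. Put

$$\hat g(z)=n^{-1}\xi^T(z-H)^{-1}\xi,\qquad G_t=\frac G{1-tG}.$$

For small $t$, the function $G_t$ is bounded, analytic off $[a,b]$ and zero at infinity. On $(a,b)$ we have $f_t=|1-tw_+|^{-2}$, so the jump of $G_t$ is $f_t$ times that of $G$. Hence $G_t(z)=\int f_t(x)(z-x)^{-1}d\mu(x)$.

Let $\mathcal A$ be the event that $H$ and $B=H-t\xi\xi^T/n$ have spectra in $\mathcal I$, that $|\xi|^2\le2n$, and that

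$$\oint_{\mathcal C}|\hat g-G_t|^2|dz|\le\frac1{nt},\qquad \Big|\mathrm{tr}\log f_t(H)-n\int\log f_t\,d\mu\Big|\le\sqrt t .$$

We claim that $\mathcal A$ has probability at least $1-Ct-o(1)$ under both laws. The conditions on the spectra and on $|\xi|$ follow from Lemma 3 and Gaussian concentration, for small $t_0$.

Under $\mathbb Q$, the conditional variance of $\hat g(z)$ given $H$ is $O(1/n)$. By (10), its conditional mean is within $O(1/n)$ of $G_t(z)$ in $L^2$. Since $\log f_t=O(t)$, the last difference in the display has $L^2$ norm $O(t)$, again by (10). Markov's inequality gives the claim.

Under $\mathbb P$, the same argument shows that $\hat g_0=n^{-1}\xi^T(z-B)^{-1}\xi$ is within $O(n^{-1/2})$ of $G$ in $L^2$. The Sherman–Morrison formula gives $\hat g=\hat g_0/(1-t\hat g_0)$. In passing from $B$ to $H$, the eigenvalues move by at most $2t$ in total, so $\mathrm{tr}\log f_t$ changes by $O(t^2)$. The claim follows.

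The map $(B,\xi)\mapsto(H,\xi)$ has Jacobian one. On $\mathcal A$, therefore,

$$2\log\frac{d\mathbb P}{d\mathbb Q}=n\,\mathrm{tr}\{V(H)-V(B)\}+\xi^T\{f_t(H)^{-1}-I\}\xi+\mathrm{tr}\log f_t(H).$$

Since $\det(z-B)=\det(z-H)(1+t\hat g)$, the first term equals $\frac n{2\pi i}\oint v_1\log(1+t\hat g)\,dz$. The second equals $\frac n{2\pi i}\oint(-tv_1+t^2v_2)\hat g\,dz$.

Now $v_2=v_1G-G^2$ and $1-tG=(1+tG_t)^{-1}$. Also $\oint G^2\hat g\,dz=0$, because the integrand is analytic outside $\mathcal C$ and is $O(z^{-3})$. So the first two terms sum to

$$\frac n{2\pi i}\oint_{\mathcal C}v_1\Big\{\log(1+t\hat g)-\frac{t\hat g}{1+tG_t}\Big\}dz .$$

As a function of $\hat g$, the expression in braces is stationary at $G_t$ and has second derivative $O(t^2)$. On $\mathcal A$, the sum is thus a constant plus $O(t)$, and the log likelihood ratio is a constant plus $O(\sqrt t)$. The two laws conditioned on $\mathcal A$ then have density ratio $e^{O(\sqrt t)}$. This proves the case $k=1$.

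For general $k$, add the rank-one terms one at a time, with partial sums $H_j$. By induction we may take $H_{j-1}\sim\mathbb H_n$, with $\xi_i\sim N(0,f_{t_i}(H_{j-1}))$ conditionally independent for $i<j$. With probability $1-o(1)$,

$$\|f_{t_i}(H_j)-f_{t_i}(H_{j-1})\|_F\le C\|H_j-H_{j-1}\|_F\le Ct .$$

By (6), we may replace these conditional covariances by $f_{t_i}(H_j)$ at cost $Ct+o(1)$. The case $k=1$, applied to $(H_j,\xi_j)$, completes the step. ∎

### E.4 Proof of Lemma 5

Fix $x\in(a,b)$. The values $w_\pm$ are nonreal conjugates. By analytic continuation from infinity, (4) holds at $w=w_\pm$ with $R_\mu$ replaced by $R=x-1/w$. For a function $F$ of $w$, put

$$[F]=\frac{w_+F(w_+)-w_-F(w_-)}{w_+-w_-}.$$

Then $[1]=1$, $[1/w]=0$, $[R]=x$ and $[(1-tw)^{-1}]=f_t(x)$. Direct expansion gives, for $i=0,1,2$,

$$\frac{tw}{1-tw}R^i=\frac{(x-t)^i}{1-tw}-x^i+1_{\{i=2\}}\frac tw,\qquad\text{so}\qquad\Big[\frac{tw}{1-tw}R^i\Big]=\varphi_{i,t}(x).$$

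Since $\deg P_i\le\ell$, partial fractions give

$$\frac{P_i(w)}{\prod_{j=1}^\ell(1-t_jw)}=P_i(0)-\sum_j\nu_{ij}\frac{t_jw}{1-t_jw},\qquad \nu_{ij}=-\frac{P_i(1/t_j)}{\prod_{k\ne j}(1-k/j)}=O(\theta^{-\ell}).$$

Divide (4) by $\prod_j(1-t_jw)$ and apply $[\cdot]$, using $P_1(0)=1$ and $P_2(0)=0$. This proves the identity on $(a,b)$. It extends to $\mathcal I$ by analyticity. ∎

## F Orders of some spectra

The order is unchanged by shifting or rescaling $\mu$. Order zero means that $R_\mu$ is constant, so that $\mu$ is a point mass.

*Order one.* For a law with mean zero and variance one, (4) in degree one reads $R=w(1+a_1R+a_2R^2)$. The moment inequality $m_4\ge m_3^2+1$ forces $a_2\ge-1$. The solutions are exactly the $R$-transforms of the free Meixner laws (Bożejko and Bryc, 2006, equation (4)).

*Order $\ell$.* For small $\delta>0$, let $R(w)=\ell^{-1}\sum_{j=1}^\ell w/(1-j\delta w)$. This is the $R$-transform of a free convolution of $\ell$ centered Marchenko–Pastur laws. Clearing denominators gives (4) in degree $\ell$ with $P_2=0$.

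In a relation of lower degree, $P_2$ would have to vanish at the $\ell$ poles of $R$, so $P_2=0$. The same argument then gives $P_1=0$, which is not admissible. So the order is $\ell$.

For regularity we argue as in Bercovici and Voiculescu (1995). On $|w|\le6$, the function $R$ is uniformly close to $w$. By Rouché's theorem, $1+wR(w)-zw$ has exactly two zeros there for each $|z|<4$. Their sum $v_1$ and product $v_2$ are analytic in $z$, and close to $z$ and $1$. Hence on $|z|<3.5$,

$$v_1^2-4v_2=(z-a)(z-b)h(z)^2,$$

with $a,b$ real and close to $-2,2$, and $h$ close to one. For $3<|z|<3.5$, the Cauchy transform is the smaller zero, $\{v_1-h\sqrt{(z-a)(z-b)}\}/2$. Analytic continuation and Stieltjes inversion show that the law is regular after a shift.

*Infinite order.* If (4) holds, then $z$ has degree at most two over the field $\mathbb C(G_\mu)$. For a law with $k$ atoms, $G_\mu$ is a rational function of degree $k$, so $z$ has degree $k$ over that field. The order is therefore infinite when $k\ge3$.

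The AR(1) limit is the law of the reciprocal of an arcsine variable, with

$$G_\mu(z)=\frac1z\Big\{1+\frac{\sqrt{ab}}{\sqrt{(z-a)(z-b)}}\Big\}.$$

The functions $z$ and $G_\mu$ generate the function field of the two-sheeted surface of this square root. On that surface $G_\mu$ has three simple poles: at $a$, at $b$, and at $z=0$ on the second sheet. So $z$ has degree three over $\mathbb C(G_\mu)$, and the order is infinite.
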